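# Simultaneous Almost Sure Convergence Rates of Stochastic Approximation and Reinforcement Learning via Rare-Word Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Almost sure convergence rates are proved for one algorithm at a time, yet reinforcement learning often reuses one trajectory for algorithms chosen after the data are seen. We ask which rates a single typical trajectory can exhibit. We answer this for contractive stochastic approximation whose updates depend on the past of a finite Markov chain with geometrically fading memory. For learning rates of order $n^{-\eta}$, $0<\eta\le1$, with sufficient gain when $\eta=1$, the squared-error exponents of the algorithms with nondegenerate noise almost surely fill exactly the interval
$$[\,2\eta s,\ \max\{\eta,\,2\eta-2s\}\,].$$
Here $s\in(0,1/2]$ is an explicit function of the transition matrix and the memory decay. If $s=1/2$, all these algorithms have exponent $\eta$ outside one null set. If $s<1/2$, an arbitrarily small perturbation with no effect on the mean field can slow any of them to the left endpoint. If $s<\eta/2$, such a perturbation can also beat the classical exponent $\eta$, but only up to the right endpoint. The main tools are an interpolation lemma on rare words and a matching correlation bound.

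## 1 Introduction

Stochastic approximation (SA; Robbins and Monro, 1951) solves an equation from noisy observations through the recursion
$$\theta_{n+1}=\theta_n+\alpha_nF(\theta_n,Y_n).\tag{SA}$$
In reinforcement learning (RL), the noise $\{Y_n\}$ is Markovian and the mean update is often contractive in a non-Euclidean norm. Almost sure rates are attractive here because they describe the trajectory that was actually observed.

For smooth problems with $\alpha_n\asymp n^{-\eta}$, laws of the iterated logarithm give the squared-error exponent $\eta$ (Gaposhkin and Krasulina, 1974; Pelletier, 1998). Qian et al. (2024) obtain almost sure rates for arbitrary-norm contractions with Markovian noise. Liu, Xie and Zhang (2026) improve their exponent to $2\eta-1$ and apply it to a family of off-policy temporal difference (TD) methods.

These results fix $F$ first and then discard a null set. However, one behavior trajectory can serve a continuum of features, rewards and target policies, and these may be selected in hindsight. This raises two questions about a typical trajectory:

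- (i) How slowly can an admissible algorithm converge on it? In particular, can the null set be chosen independently of $F$?
- (ii) How quickly can an admissible algorithm with nondegenerate noise converge on it?

Some regularity of $F$ in $y$ is needed. With i.i.d. atomless noise, one can add a constant to $F$ at the countably many visited points. This preserves the mean field and moves the limit anywhere. We therefore study updates with geometrically fading memory, which include finite windows and Lipschitz functions of an accumulating eligibility trace. For this class, **we determine the exact set of exponents that occur on almost every trajectory** (Table 1).

| Regime | Set of exponents | Effect of hindsight |
|---|---|---|
| $s=1/2$ | $\{\eta\}$ | none |
| $\eta/2\le s<1/2$ | $[2\eta s,\ \eta]$ | can only slow convergence |
| $s<\eta/2$ | $[2\eta s,\ 2\eta-2s]$ | can slow or accelerate it |

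*Table 1: Squared-error exponents of all nondegenerate algorithms on one typical trajectory. The index $s$ is defined in (2).*

The left endpoint comes from an empirical-measure estimate of a familiar kind (Dudley, 1969; Kaufman and Philipp, 1978). The right endpoint requires more. We construct a single time-independent function that cancels the noise at all times, and we prove that no function in the class with nondegenerate noise cancels it better. To our knowledge, both this construction and its optimality are new.

## 2 Main Results

**Assumption 2.1.** $\{X_n\}$ is an irreducible aperiodic Markov chain on a finite set $\mathcal X$, $|\mathcal X|\ge2$, with transition matrix $p$ and stationary distribution $\nu$.

The noise is the history $Y_n\doteq(X_n,X_{n-1},\dots)$. It takes values in
$$\mathsf Y\doteq\{(y_0,y_1,\dots):p(y_{i+1},y_i)>0\text{ for all }i\},$$
and $Y_0\in\mathsf Y$ is arbitrary. Let $P$ be the transition kernel of $\{Y_n\}$, and let $\pi$ be the law of $Y_0$ for the two-sided stationary chain.

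Fix $\beta\in(0,1)$. For a function $g$ on $\mathsf Y$, put
$$\|g\|_\beta\doteq\sup|g|+\sup_{k\ge1}\beta^{-k}\sup\{|g(y)-g(y')|:y_i=y_i'\text{ for }i<k\}.$$
Let $\mathcal H_\beta$ be the Banach space of real $g$ with $\|g\|_\beta<\infty$, and let $\mathcal H^0_\beta$ be its subspace of $\pi$-mean zero. For $\mathbb R^d$-valued functions, replace $|\cdot|$ by the norm in the next assumption. Write $f(\theta)\doteq\int F(\theta,y)\,\pi(dy)$.

**Assumption 2.2.** $T(\theta)\doteq\theta+f(\theta)$ is a $\kappa$-contraction, $\kappa<1$, in some norm $\|\cdot\|$ on $\mathbb R^d$. Its fixed point is $\theta_*$.

**Assumption 2.3.** $\|F(\theta_*,\cdot)\|_\beta<\infty$, and for some $L>0$ and all $\theta,\theta'$,
$$\|F(\theta,\cdot)-F(\theta',\cdot)\|_\beta\le L\|\theta-\theta'\|.$$

We call $F$ *admissible* if these two assumptions hold.

**Remark 1.** By Lemma 7, $\pi$ is the only invariant law of $P$, and an admissible $F$ has a Poisson solution that is bounded at $\theta_*$ and Lipschitz in $\theta$. Thus every admissible $F$ meets Assumptions 2.1–2.4 of Liu, Xie and Zhang (2026).

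For $g,h\in\mathcal H^0_\beta$, the long-run covariance under the stationary chain is
$$\sigma(g,h)\doteq\sum_{t\in\mathbb Z}\mathbb E[g(Y_0)h(Y_t)].$$
We call $g$ *nondegenerate* if $\sigma(g,g)>0$. We call $F$ nondegenerate if some coordinate of $F(\theta_*,\cdot)$ is.

**Assumption 2.4.** $\alpha_n=\alpha(n+1)^{-\eta}$ with $\alpha>0$ and $0<\eta\le1$. If $\eta=1$, then $(1-\kappa)\alpha\ge1$.

The *exponent* of a run is
$$\zeta\doteq\sup\{b\in\mathbb R:\ n^b\|\theta_n-\theta_*\|^2\to0\}.\tag1$$
For $u\in[0,1/2]$, let $\Lambda(u)$ be the spectral radius of the matrix with entries $p(x,x')^{1-u}$. By Perron–Frobenius theory, $\Lambda$ is continuous and strictly increasing, with $\Lambda(0)=1$. Define
$$s\doteq\max\{u\in[0,\tfrac12]:\beta\Lambda(u)\le1\},\qquad \zeta_-\doteq2\eta s,\qquad\zeta_+\doteq\max\{\eta,2\eta-2s\}.\tag2$$
For independent uniform symbols, $s=\min\{1/2,\ \log(1/\beta)/\log|\mathcal X|\}$.

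**Theorem 1.** *Let Assumption 2.1 hold. There is a set $\Omega_0$ of trajectories, of probability one and depending only on $p$ and $\beta$, with the following property. On each trajectory in $\Omega_0$, for every dimension $d$, every admissible $F$, every $\theta_0$, and every learning rate satisfying Assumption 2.4:*

1. *If $F$ is nondegenerate, then $\zeta_-\le\zeta\le\zeta_+$.*
2. *If $F$ is degenerate, then $\zeta\ge2\eta$, with equality if $F(\theta_*,\cdot)\not\equiv0$.*
3. *For every $\zeta_0\in[\zeta_-,\zeta_+]$ and $\delta>0$, there is $h\in(\mathcal H_\beta^0)^d$ with $\sup\|h\|\le\delta$ such that the update $F(\theta,y)+h(y)$ is nondegenerate and has exponent exactly $\zeta_0$.*

*For $\eta=1$ and arbitrary $\alpha>0$, it remains true on $\Omega_0$ that $\zeta\ge\min\{2s,2(1-\kappa)\alpha\}$ for every admissible $F$.*

The proof is in Appendix B.6. The perturbation in part 3 depends on the trajectory but not on time, and it leaves $f$, $\theta_*$ and $\kappa$ unchanged.

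In particular, for $1/2<\eta\le1$, the rate of Liu, Xie and Zhang holds for all admissible $F$ outside one null set **if and only if $2\eta(1-s)\le1$**. For harmonic learning rates, this condition reads $\beta\Lambda(1/2)\le1$.

## 3 Rare-Word Interpolation and Proof of Theorem 1

In the lemmas, the chain is two-sided and stationary. Appendix B.6 removes this convention. A *word* $w=(x_1,\dots,x_k)$ is a path of positive probability
$$\pi_w\doteq\nu(x_1)\prod_{i<k}p(x_i,x_{i+1}),$$
and $|w|=k$ is its length. Let $1_w(y)$ indicate that the history $y$ ends with $w$, and put $\psi_w\doteq1_w-\pi_w$. For an integer interval $J$, write $S_Jg\doteq\sum_{t\in J}g(Y_t)$.

### 3.1 Background on Pathwise Analysis

The first lemma follows the multiscale method for empirical measures (Dudley, 1969; Weed and Bach, 2019; Kloeckner, 2020).

**Lemma 1.** *There is $C<\infty$ such that, almost surely, for all large $n$, all $1\le m\le n$ and all $g\in\mathcal H_\beta^0$,*
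$$|S_{[n,n+m)}g|\le C\|g\|_\beta\,m^{1-s}\log^3n.$$

The proof is in Appendix B.1. To pass from sums to iterates, define
$$\mathcal E_n(g)\doteq n^{-\eta}\max_{1\le m\le n^\eta}\|S_{[n,n+m)}g\|,\qquad z(g)\doteq\sup\{b:n^b\mathcal E_n(g)^2\to0\}.$$

**Lemma 2.** *Fix a trajectory satisfying the conclusion of Lemma 1. Let $F$ be admissible, $\alpha>0$ and $g=F(\theta_*,\cdot)$. If $\eta<1$, then $\zeta=z(g)$. If $\eta=1$, then*
$$\min\{z(g),2(1-\kappa)\alpha\}\le\zeta\le z(g).$$

The proof is in Appendix B.2. Deterministic reductions of this type appear in Chong, Wang and Kulkarni (1999), and the blocking resembles the skeleton iterates of Qian et al. (2024). We claim no novelty for the methods of this subsection.

### 3.2 Limitations of Prior Analyses

A supermartingale argument needs $F$ to be chosen independently of future samples. Applying it to a countable dense family does not help, since Theorem 1 shows that the exponent can be discontinuous everywhere in $F$.

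Empirical-measure bounds do allow hindsight, but they describe the largest sum attainable in one window. Question (ii) asks whether one function can keep all sums small, while its values keep being reused at later times.

### 3.3 Rare-Word Interpolation

Suppose a word of length $k$ occurs in only one block of time. Changing a function by $\beta^k$ on this word has bounded cost in $\|\cdot\|_\beta$ and affects only that block. We restore the mean by an opposite change on words that have not occurred at all. The next lemma quantifies the resulting freedom.

**Lemma 3.** *Let $s<1/2$. There is $C<\infty$ such that the following holds for all large $M$. Let $I$ be an interval of $M$ integers, and let $J_1,\dots,J_B\subset I$ be disjoint intervals of length at least $M^{2s}$. On an event of probability at least $1-C/\log^2M$, for all $x_1,\dots,x_B\in\mathbb R$ there is $h\in\mathcal H^0_\beta$ such that*

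- *$S_{J_i}h=x_i$, and $h(Y_t)$ does not change sign within $J_i$;*
- *$h(Y_t)=0$ for $t\in I\setminus\bigcup_iJ_i$;*
- *$\|h\|_\beta\le CM^s\log^3M\,\max_i|x_i|/|J_i|$.*

*The event and the linear map $(x_i)\mapsto h$ are determined by finitely many $X_t$ with $t\le\max I$.*

The proof is in Appendix B.3. Near time $n$, a block of length $m$ carries noise of order $\sqrt m$, and Lemma 3 can move its sum by about $mn^{-s}$. These balance at $m\approx n^{2s}$. We correct one dyadic epoch at a time. Each correction vanishes on the past, and its effect on the future is cancelled by later corrections.

**Lemma 4.** *Let $s<1/2$. Fix a word $v$, $\delta>0$ and $0\le a<1-s$. Almost surely there is $g\in\mathcal H_\beta^0$ with $\|g-\psi_v\|_\beta\le\delta$ and*
$$S_{[0,n)}g=n^a+O(n^s\log^7n).$$

The proof is in Appendix B.4.

### 3.4 The Limit of Cancellation

Cancellation on polynomially shorter blocks is impossible, however the function is chosen.

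**Lemma 5.** *Fix $\tau\in(0,2s)$. Almost surely, for every nondegenerate $g\in\mathcal H_\beta^0$ there is $c_g>0$ such that, for all large $j$, the epoch $[2^j,2^{j+1})$ contains an interval $J$ of length $m=2^{\lfloor\tau j\rfloor}$ with*
$$|S_Jg|\ge c_g\sqrt m/j.$$

The proof is in Appendix B.5. Every nondegenerate $g$ is correlated with one of the countably many functions $\psi_v$. We show that the observed block sums detect this correlation, with an error bound uniform over the unit ball of $\mathcal H^0_\beta$.

### 3.5 A Side Product

Taking $\eta=1$ gives a statement about ergodic sums along one orbit.

**Corollary 1.** *On $\Omega_0$,*
$$\Big\{\limsup_{n\to\infty}\frac{\log(1+|S_{[0,n)}g|)}{\log n}:g\in\mathcal H_\beta^0\Big\}=\{0\}\cup[s,1-s].$$
*If $S_{[0,n)}g=O(n^b)$ for some $b<s$, then the sums of $g$ are bounded on every trajectory. For each rational $a\in(s,1-s)$, some $g\in\mathcal H_\beta^0$ satisfies $n^{-a}S_{[0,n)}g\to1$.*

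The proof is in Appendix B.7.

## 4 Applications

We first consider the generalized TD family of Chen, Maguluri and Zubeldia (2025), in the single-trajectory form of Liu, Xie and Zhang (2026). Let $X_n=(S_n,A_n)$ be the state-action chain of a behavior policy. Given a window $N$, features $\phi$, rewards $r$, a discount $\gamma$ and factors $c,\rho$, the update is
$$\theta_{n+1}=\theta_n+\alpha_n\phi_n\sum_{i=n}^{n+N-1}\gamma^{i-n}\Big(\prod_{j=n+1}^ic_j\Big)\big(r_i+\gamma\rho_{i+1}\phi_{i+1}^\top\theta_n-\phi_i^\top\theta_n\big).\tag3$$
Subscripts on $\phi,r,c,\rho$ denote evaluation at the corresponding state-action pair. Let $\bar A$ be the stationary mean of the linear part of the increment, and put $\lambda_*\doteq-\max\operatorname{Re}\operatorname{spec}\bar A$.

**Theorem 2.** *Let Assumption 2.1 hold. Outside one null set, the following holds for all choices of $N,\phi,r,\gamma,c,\rho,\theta_0$ with $\lambda_*>0$, and all $\alpha>0$. If $0<\eta<1$, recursion (3) has $\zeta\ge\eta$, with equality for nondegenerate noise. If $\eta=1$, it has $\zeta\ge\min\{1,2\alpha\lambda_*\}$.*

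On a continuous state space, hindsight can matter even for on-policy TD(0). Let $X_n$ be independent and uniform on $\{-1,1\}^D$, and let $Z_n=Z_{n-1}/4+X_n$ be stationary. For $\gamma\in(0,1)$, consider
$$\theta_{n+1}=\theta_n+\alpha_n\phi(Z_n)\big(r(Z_n)+\gamma\phi(Z_{n+1})^\top\theta_n-\phi(Z_n)^\top\theta_n\big),\tag4$$
where $\phi$ and $r$ are Lipschitz and $\mathbb E[\phi(Z_0)\phi(Z_0)^\top]$ is nonsingular.

**Theorem 3.** *Almost surely, for all $\alpha>0$ and $\eta\in(0,1)$, the exponents of (4) over all such $(\phi,r)$ with nondegenerate noise form exactly the interval $[\zeta_-,\zeta_+]$ with $s=\min\{1/2,2/D\}$.*

Both proofs are in Appendix C. For $D\le4$ the only exponent is $\eta$. For $D=8$ and $\eta=3/4$, a typical trajectory exhibits every exponent in $[3/8,1]$.

## 5 Related Work

**Rates for SA.** Besides the almost sure results discussed above, there are concentration bounds for independent and Markovian sampling (Chen, Maguluri and Zubeldia, 2025; Agrawal, Maguluri and Zubeldia, 2026; Li, Luo and Zhang, 2026). They concern an update map fixed in advance. We do not claim the exponent $\eta$ for a fixed map as a contribution.

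**Uniform limit theorems.** The closest precursor is Kaufman and Philipp (1978), who study laws of the iterated logarithm uniformly over Hölder classes and find a threshold at smoothness $1/2$. Dudley (1969), Weed and Bach (2019) and Kloeckner (2020) bound empirical measures in related dual norms, the last also for Markov chains. These results are counterparts of our left endpoint. Our theorem adds the right endpoint, the gap above it, and the attainment of every intermediate value.

**Ergodic sums.** For Hölder functions on a mixing subshift of finite type, zero long-run variance and bounded ergodic sums are classically equivalent to being a coboundary (see Parry and Pollicott, 1990). Corollary 1 weakens boundedness to polynomial growth along one typical orbit, simultaneously for all functions, and identifies the sharp power. Fan and Schmeling (2003) study unusually fast averaging from the other direction, by fixing the function and varying the orbit.

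## 6 Conclusion

We have identified all exponents that contractive SA with fading memory can exhibit on one typical trajectory. Three questions remain. First, we have not optimized logarithmic factors. Second, our proofs use the tree structure of histories, and we do not know the corresponding theorem for general metric state spaces. Third, our proof attains the slowest exponent only along a subsequence of times. We do not know the slowest rate that can hold at all large times when $\eta<1$.

## Appendix A. Auxiliary Lemmas

Constants $c,C>0$ are deterministic and may change from line to line. Let $\mathcal F_t$ be generated by $\{X_i:i\le t\}$. We use three standard facts about finite irreducible aperiodic chains. They hold for some $\mu\in(0,1)$ and $l_0\ge1$.

- **(M1)** $|p^l(x,x')-\nu(x')|\le C\mu^l$, and $p^l(x,x')\ge\nu(x')/2$ for $l\ge l_0$.
- **(M2)** If $U$ is $\mathcal F_t$-measurable and $V$ is a function of $(X_i)_{i\ge t+l}$, then $|\operatorname{Cov}(U,V)|\le C\mu^l\|U\|_{L^2}\|V\|_{L^2}$.
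- **(M3)** If $\Phi:\mathcal X^M\to\mathbb R$ changes by at most $b$ when one coordinate changes, then $\Pr(\Phi\ge\mathbb E\Phi+x)\le2\exp(-cx^2/(Mb^2))$ for $x\ge0$, where $\Phi$ is evaluated on $M$ consecutive symbols (Paulin, 2015).

For a word $w$ of length $k$, stationarity and (M2) give
$$\mathbb E|S_J\psi_w|\le2|J|\pi_w,\qquad\mathbb E(S_J\psi_w)^2\le Ck|J|\pi_w.\tag5$$
We combine such pairs of bounds using $\min\{x,\sqrt x\}\le x^{1-s}$.

**Lemma 6.** *For $g\in\mathcal H_\beta^0$, let $g_K$ be its conditional expectation under $\pi$ given the $K\ge1$ most recent symbols. Then $\|g_K\|_\beta\le\|g\|_\beta$, $\sup|g-g_K|\le\beta^K\|g\|_\beta$, and*
$$g_K=\sum_{|w|\le K}a_w\psi_w,\qquad|a_w|\le\beta^{|w|-1}\|g\|_\beta.$$

*Proof.* The first two claims hold because $g_K$ averages $g$ over cylinders. Put $g_0=0$. For $|w|=k$, let $a_w$ be the value of $g_k-g_{k-1}$ on the cylinder of $w$. This value obeys the stated bound. Since $g_k-g_{k-1}$ has mean zero, it equals $\sum_{|w|=k}a_w\psi_w$. ∎

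**Lemma 7.** *Let $g,h\in\mathcal H_\beta^0$.*

1. *For some $\bar\mu<1$, $\sup|P^tg|\le C\bar\mu^t\|g\|_\beta$. Hence $H\doteq\sum_{t\ge0}P^tg$ is continuous, $\sup|H|\le C\|g\|_\beta$, and $g=H-PH$.*
2. *$|\sigma(g,h)|\le C\|g\|_\beta\|h\|_\beta$, $\ m^{-1}\mathbb E[S_{[0,m)}g\;S_{[0,m)}h]\to\sigma(g,h)$, and $\sigma(g,g_K)\to\sigma(g,g)$.*
3. *If $\sigma(g,g)=0$, then $g(Y_t)=H(Y_t)-H(Y_{t+1})$ on every trajectory.*
4. *If $g$ is $\mathcal F_{n-1}$-measurable with $\|g\|_\beta\le b$, then with probability at least $1-C_be^{-c_b\log^2n}$, every interval $J\subset[n,2n)$ satisfies $|S_Jg|\le\sqrt{|J|}\log n$.*

*Proof.* For part 1, replace $g$ by $g_K$ with $K=\lfloor t/2\rfloor$, at a cost of $\beta^K\|g\|_\beta$, and apply (M1) to the remaining $t-K$ steps.

Part 1 gives $|\mathbb E[g(Y_0)h(Y_t)]|\le C\bar\mu^{|t|}\|g\|_\beta\|h\|_\beta$. Part 2 follows from this, Lemma 6 and dominated convergence.

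Next,
$$S_{[n,n+m)}g=H(Y_n)-H(Y_{n+m})+\sum_{t=n}^{n+m-1}\big(H(Y_{t+1})-PH(Y_t)\big),$$
and the summands are bounded martingale differences. Conditional Azuma and a union bound over $J$ give part 4.

The same identity gives $\sigma(g,g)=\mathbb E(H(Y_1)-PH(Y_0))^2$. The integrand is a continuous function of $Y_1$, and $\pi$ charges every nonempty cylinder. If the expectation vanishes, the integrand vanishes everywhere. This proves part 3. ∎

For a set $\mathcal G$ of words of equal length, write $\pi(\mathcal G)=\sum_{w\in\mathcal G}\pi_w$ and $1_{\mathcal G}=\sum_{w\in\mathcal G}1_w$.

**Lemma 8.** *We have $\sum_{|w|=k}\pi_w^{1-s}\le C\beta^{-k}$. If $s<1/2$, then for every large real $N$ there are $k\le C\log N$ and a set $\mathcal G$ of words of length $k$ with*
$$\max_{w\in\mathcal G}\pi_w\le1/N,\qquad\beta^k\pi(\mathcal G)\ge cN^{-s}/\log N.$$

*Proof.* Let $q$ be a positive right eigenvector for $\Lambda(s)$. The stationary chain with transitions $p(x,x')^{1-s}q(x')/(\Lambda(s)q(x))$ has word probabilities
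$$\tilde\pi_w\asymp\pi_w^{1-s}\Lambda(s)^{-|w|}.$$
Summing over $|w|=k$ and using $\Lambda(s)\le1/\beta$ proves the first claim.

If $s<1/2$, then $\Lambda(s)=1/\beta$. Read each history backwards until the probability of the word read first falls to $1/N$ or below. Let $\mathcal C$ be the set of words obtained.

Every entry of $p^{l_0}$ is less than one, so $\max_{|w|=k}\pi_w$ decays geometrically. Hence the words in $\mathcal C$ have length at most $C\log N$, and their cylinders partition $\mathsf Y$. Prepending a symbol multiplies $\pi_w$ by at least a positive constant, so $\pi_w\asymp1/N$ on $\mathcal C$. Therefore
$$\sum_{w\in\mathcal C}\beta^{|w|}\pi_w\asymp N^{-s}\sum_{w\in\mathcal C}\tilde\pi_w=N^{-s}.$$
Take for $\mathcal G$ the words in $\mathcal C$ of the length that contributes most. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 1

Let $J=[n,n+m)$, $K=\lfloor\log^2n\rfloor$, and $\Phi_k\doteq\sum_{|w|=k}|S_J\psi_w|$. By (5) and Lemma 8,
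$$\mathbb E\Phi_k\le C\sqrt k\,m^{1-s}\beta^{-k}.$$
The formula for $\Phi_k$ defines a function of $m+k-1$ arbitrary symbols. Changing one symbol changes it by at most $2k$. By (M3),
$$\Phi_k\le C\sqrt k\,m^{1-s}\beta^{-k}+k\sqrt{m+k}\,\log n$$
except with probability $2e^{-c\log^2n}$. By Borel–Cantelli, almost surely this holds for all large $n$, all $m\le n$ and all $k\le K$. Lemma 6 then gives, for all $g$ at once,
$$|S_Jg|\le\|g\|_\beta\Big(\sum_{k\le K}\beta^{k-1}\Phi_k+m\beta^K\Big)\le C\|g\|_\beta\,m^{1-s}\log^3n.\qquad∎$$

### B.2 Proof of Lemma 2

Put $e_n=\theta_n-\theta_*$ and $G(\theta,y)=F(\theta,y)-g(y)$. Then $g$ has mean zero, $G(\theta,\cdot)$ has mean $f(\theta)$, and $\|G(\theta,\cdot)\|_\beta\le L\|\theta-\theta_*\|$. Lemma 1, applied to each coordinate, gives $z(g)\ge2\eta s>0$.

*Lower bound.* Take $0<b<z(g)/2$, with $b<(1-\kappa)\alpha$ if $\eta=1$. Choose $\lambda\in(0,1-\kappa)$, with $b<\lambda\alpha$ if $\eta=1$. Choose $\delta\in(0,1)$ such that
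$$\alpha\delta\le\min\{1,1/(2L)\},\qquad2L^2\alpha\delta<1-\kappa-\lambda.$$
For large $n$, let $m=\lfloor\delta n^\eta\rfloor$ and $\bar\alpha=\sum_{t=n}^{n+m-1}\alpha_t$. Then $\bar\alpha\in[\alpha\delta/4,\alpha\delta]$.

Since $\alpha_t$ decreases, Abel summation bounds $\|\sum_{t=n}^{n+l-1}\alpha_tg(Y_t)\|$ by $\alpha\mathcal E_n(g)$ for $l\le m$. So $\Delta\doteq\max_{l\le m}\|e_{n+l}-e_n\|$ is at most $\alpha\mathcal E_n(g)+L\bar\alpha(\|e_n\|+\Delta)$, which gives
$$\Delta\le2\alpha\mathcal E_n(g)+2L\bar\alpha\|e_n\|.\tag6$$
With sums over $n\le t<n+m$,
$$\begin{aligned}e_{n+m}={}&\big[e_n+\bar\alpha f(\theta_n)\big]+\sum\alpha_t\big[G(\theta_n,Y_t)-f(\theta_n)\big]\\&+\sum\alpha_t\big[G(\theta_t,Y_t)-G(\theta_n,Y_t)\big]+\sum\alpha_tg(Y_t).\end{aligned}$$
By contractivity, the first term has norm at most $(1-(1-\kappa)\bar\alpha)\|e_n\|$. By Lemma 1 and Abel summation, the second is $O(n^{-\eta s}\log^3n)\|e_n\|$. The third is at most $L\bar\alpha\Delta$, and the fourth is at most $\alpha\mathcal E_n(g)$. Hence, for large $n$,
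$$\|e_{n+m}\|\le e^{-\lambda\bar\alpha}\|e_n\|+2\alpha\mathcal E_n(g).$$

The ratio $((n+m+1)/(n+1))^b$ tends to one if $\eta<1$, and it is at most $e^{b\bar\alpha/\alpha}$ if $\eta=1$. Also $\mathcal E_n(g)=O(n^{-b})$. Along successive block endpoints $n_i$, the numbers $x_i=(n_i+1)^b\|e_{n_i}\|$ therefore eventually satisfy $x_{i+1}\le qx_i+O(1)$ with $q<1$. They are bounded, and (6) covers the intermediate times. Thus $\|e_n\|=O(n^{-b})$.

*Upper bound.* We have $g(Y_t)=\alpha_t^{-1}(e_{t+1}-e_t)-G(\theta_t,Y_t)$. For $m\le n^\eta$, summation by parts gives
$$\|S_{[n,n+m)}g\|\le(2\alpha_{n+m}^{-1}+Lm)\max_{n\le t\le n+m}\|e_t\|.$$
So $\|e_n\|=O(n^{-b})$ implies $\mathcal E_n(g)=O(n^{-b})$, and $\zeta\le z(g)$. ∎

### B.3 Proof of Lemma 3

Apply Lemma 8 with $N=M\log^2M$. This gives $k\le C\log M$ and $\mathcal G$ with
$$\beta^k\pi(\mathcal G)\ge cM^{-s}/\log^2M.\tag7$$
Write $w_t=(X_{t-k+1},\dots,X_t)$ and define
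$$U=\mathcal G\setminus\{w_t:t\in I\},\qquad U_i=\mathcal G\setminus\{w_t:t\in I\setminus J_i\},\qquad V_i=U_i\setminus U.$$
Thus $U$ contains the words of $\mathcal G$ not seen in $I$, and $V_i$ contains those seen in $J_i$ and nowhere else in $I$. The sets $U,V_1,\dots,V_B$ are disjoint. Put
$$R_i=\#\{t\in J_i:w_t\in V_i\}=\#\{t\in J_i:w_t\in U_i\}.$$

*Most of $\mathcal G$ is unseen.* Each $w\in\mathcal G$ occurs in $I$ with probability at most $M\pi_w\le1/\log^2M$. By Markov's inequality,
$$\pi(U)\ge\pi(\mathcal G)/2\tag8$$
except with probability $2/\log^2M$.

*Each $R_i$ is large.* Write $J_i=[a,b]$. First fix a deterministic $V\subset\mathcal G$ with $\pi(V)\ge\pi(\mathcal G)/2$. Consider the times $t_l=a+l(k+l_0)$ in $[a,b-k]$. At least $c|J_i|/\log M$ of them have $l\ge1$. By (M1),
$$\Pr(w_{t_l}\in V\mid\mathcal F_{t_{l-1}})\ge\pi(V)/2.$$
The number of successes therefore dominates a binomial variable. By Chernoff's bound, (7) and $|J_i|\ge M^{2s}$, there are at least $c|J_i|\pi(\mathcal G)/\log M$ successes, except with probability $\exp(-cM^s/\log^3M)$. This count depends only on $X_a,\dots,X_{b-k}$.

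Now condition on all $X_t$ with $t\le a$ or $t\ge b-k$. This determines $U_i$. By the Markov property, the conditional law of $(X_a,\dots,X_{b-k})$ is its stationary law given its two endpoints. By (M1), that conditioning multiplies probabilities by at most a constant. We may therefore take $V=U_i$ whenever $\pi(U_i)\ge\pi(\mathcal G)/2$, which is implied by (8). A union bound over $i\le B\le M$ shows that, with probability at least $1-C/\log^2M$, both (8) and
$$R_i\ge c|J_i|\pi(\mathcal G)/\log M\quad\text{for all }i\tag9$$
hold.

*The interpolant.* On this event, set
$$h=\sum_i\frac{x_i}{R_i}\Big(1_{V_i}-\frac{\pi(V_i)}{\pi(U)}1_U\Big).$$
It has mean zero. For $t\in J_i$ we have $h(Y_t)=(x_i/R_i)1\{w_t\in V_i\}$, and $h(Y_t)=0$ at the other times in $I$. By (8), $\sum_i\pi(V_i)\le\pi(U)$, so $\sup|h|\le\max_i|x_i|/R_i$. Since $h$ depends on only $k$ symbols, $\|h\|_\beta\le3\beta^{-k}\sup|h|$. Now (7) and (9) give the norm bound. The construction uses only $(w_t)_{t\in I}$. ∎

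### B.4 Proof of Lemma 4

For $n=2^j$, let $m$ be the power of two in $[n^{2s}\log^{12}n,\ 2n^{2s}\log^{12}n)$. For large $j$ we have
$$(2n)^{2s}\le m\le n,\qquad mn^{a-1}\le\sqrt m.$$
Partition $[n,2n)$ into blocks $J_i=[t_i,t_i+m)$.

Start with $g^{(j_0)}=\psi_v$, where $j_0$ is large and deterministic. Suppose that $g^{(j)}\in\mathcal H^0_\beta$ has been defined and is $\mathcal F_{n-1}$-measurable. Call epoch $j$ *good* if both of the following hold:

- the event of Lemma 3 occurs for $I=[0,2n)$ and these blocks;
- $|S_Jg^{(j)}|\le\sqrt{|J|}\log n$ for all intervals $J\subset[n,2n)$.

In a good epoch, let $h^{(j)}$ be the interpolant for
$$x_i=(t_i+m)^a-t_i^a-S_{J_i}g^{(j)}.$$
Then $|x_i|\le2\sqrt m\log n$, so
$$\|h^{(j)}\|_\beta\le Cn^s\log^4n/\sqrt m\le C/j^2.$$
In any other epoch, put $h^{(j)}=0$. Set $g^{(j+1)}=g^{(j)}+h^{(j)}$, which is $\mathcal F_{2n-1}$-measurable.

Choose $j_0$ with $\sum_{j\ge j_0}C/j^2\le\delta$. On every trajectory, the $g^{(j)}$ stay within $\delta$ of $\psi_v$ and converge in $\mathcal H_\beta^0$ to some $g$. By Lemma 3 and Lemma 7(4), epoch $j$ fails to be good with probability $O(j^{-2})$. So almost surely all late epochs are good.

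Later corrections vanish at all times in $[0,2n)$. Hence $g(Y_t)=g^{(j+1)}(Y_t)$ throughout epoch $j$. In a good epoch, this gives $S_{J_i}g=(t_i+m)^a-t_i^a$. Consequently $S_{[0,t)}g-t^a$ is eventually constant along block endpoints. Since $h^{(j)}$ does not change sign within a block, the deviation from this constant inside $J_i$ is at most
$$\sqrt m\log n+|x_i|+mn^{a-1}=O(n^s\log^7n).\qquad∎$$

### B.5 Proof of Lemma 5

Fix a word $v$. Let $n=2^j$, and partition $[n,2n)$ into $B=n/m$ blocks $J_i$ of length $m$. Define
$$\xi_i=\frac{S_{J_i}\psi_v}{\sqrt m}\,1\{|S_{J_i}\psi_v|\le\sqrt m\log n\},\qquad Q(g)=\sum_i\xi_iS_{J_i}g.$$
Let $\bar Q$ be the deterministic linear functional $g\mapsto\mathbb EQ(g)$. By Lemma 7(4), the truncation is active with probability at most $Ce^{-c\log^2n}$. Lemma 7(2) therefore gives, for each $g\in\mathcal H_\beta^0$,
$$\bar Q(g)=B\sqrt m\,\big(\sigma(g,\psi_v)+o(1)\big).\tag{10}$$

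We next bound $Q-\bar Q$ uniformly. Let $K=\lfloor\log^2n\rfloor$, $|w|=k\le K$ and $W_i=\xi_iS_{J_i}\psi_w$. By (5),
$$\mathbb E|W_i|\le2m\pi_w\log n,\qquad\mathbb EW_i^2\le Ckm\pi_w\log^2n.$$
For large $n$ we have $K,|v|\le m$, so $W_i$ depends only on $J_i$ and the $m$ preceding times. Then (M2) gives $\operatorname{Var}(\sum_iW_i)\le CB\,\mathbb EW_1^2$. Combining the first and second moment bounds,
$$\mathbb E|(Q-\bar Q)(\psi_w)|\le C\log^2n\,\min\{n\pi_w,\sqrt{n\pi_w}\}\le C(n\pi_w)^{1-s}\log^2n.$$
By Lemma 8,
$$\mathbb E\sum_{|w|\le K}\beta^{|w|}|(Q-\bar Q)(\psi_w)|\le Cn^{1-s}\log^4n.$$
By Markov's inequality and Borel–Cantelli along $n=2^j$, the sum is almost surely at most $n^{1-s}\log^6n$ for all large $j$. In the expansion of Lemma 6, the remainder $g-g_K$ contributes at most $2n\beta^K\|g\|_\beta\log n$ to $|(Q-\bar Q)(g)|$. Thus, for all large $j$ and all $g\in\mathcal H_\beta^0$,
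$$|Q(g)-\bar Q(g)|\le C\|g\|_\beta\,n^{1-s}\log^6n.\tag{11}$$
Intersect these events over the countably many words $v$.

Now fix a trajectory in the intersection, and let $g$ be any nondegenerate function. Since $\sigma(g,g_K)\to\sigma(g,g)>0$ and $g_K$ is a linear combination of the $\psi_v$, some $v$ has $\sigma(g,\psi_v)\ne0$. As $\tau<2s$ and $B\sqrt m\ge n^{1-\tau/2}$, the right side of (11) is $o(B\sqrt m)$. By (10), for large $j$,
$$\tfrac12|\sigma(g,\psi_v)|\,B\sqrt m\le|Q(g)|\le B\log n\,\max_i|S_{J_i}g|.\qquad∎$$

### B.6 Proof of Theorem 1

Let $\mathcal U=\{s\}\cup(\mathbb Q\cap[s,1/2])$. For $u\in\mathcal U$, put $\beta_u=\min\{\beta,1/\Lambda(u)\}$. Definition (2) assigns the index $u$ to $\beta_u$. Moreover $\beta_s=\beta$ and $\mathcal H_{\beta_u}\subset\mathcal H_\beta$.

Let $\Omega_0$ be the event on which the following hold for every $u\in\mathcal U$, with $\beta_u$ in place of $\beta$:

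- the conclusion of Lemma 1, and that of Lemma 5 for all rational $\tau\in(0,2u)$;
- if $u<1/2$, the conclusion of Lemma 4 for all words $v$ and all permitted rational $\delta,a$;
- if $u<1/2$, for each rational $\tau\in(0,1)$ and all large $j$, the event of Lemma 3 for the single block $I=J_1=[2^j,2^j+\lfloor2^{\tau j}\rfloor)$.

The last requirement holds almost surely by Borel–Cantelli. So $\Omega_0$ has probability one, and its definition involves only $p$ and $\beta$. Fix a trajectory in $\Omega_0$ and any $\eta\in(0,1]$. Steps 1–4 concern scalar functions.

*Step 1: bounds on $z$.* Let $g\in\mathcal H^0_{\beta_u}$. Lemma 1 gives $z(g)\ge2\eta u$. If $g$ is nondegenerate, Lemma 5 gives $z(g)\le2\eta-\tau$ for every positive rational $\tau<\min\{\eta,2u\}$. Hence, for nondegenerate $g$,
$$2\eta u\le z(g)\le\max\{\eta,2\eta-2u\}.\tag{12}$$
If $g$ is degenerate, its sums are bounded by Lemma 7(3), so $z(g)\ge2\eta$. If also $g\not\equiv0$, then $\int|g|\,d\pi>0$. Lemma 1 applied to $|g|-\int|g|\,d\pi$ shows that $g(Y_n)\not\to0$, and so $z(g)=2\eta$.

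*Step 2: a dense set of values is attained.* Choose $x'$ such that $0<p(x,x')<1$ for some $x$. The function $1\{y_0=x'\}-p(y_1,x')$ generates nonzero martingale differences, so it is nondegenerate. It is a finite linear combination of the $\psi_v$, so some $\psi_v$ is nondegenerate. By (12) with $u=1/2$, we have $z(\psi_v)=\eta$.

Let $u\in\mathcal U$ with $u<\eta/2$. Apply Lemma 4 to this $v$, with $a=0$ and $\delta$ small. The resulting $g\in\mathcal H^0_{\beta_u}$ is nondegenerate by Lemma 7(2), and $\mathcal E_n(g)=O(n^{u-\eta}\log^7n)$. Together with (12), this gives $z(g)=2\eta-2u$.

Let $u\in\mathcal U$ with $u<1/2$, and let $b>2\eta u$. Choose a rational $\tau\in(0,\eta)$ with $b/2-\eta+\tau(1-u)>0$. For $n=2^j$ and $m=\lfloor n^\tau\rfloor$, Lemma 3 supplies $h$ with
$$\|h\|_{\beta_u}=1,\qquad S_{[n,n+m)}h\ge cm^{1-u}/\log^3m.$$
Thus the continuous seminorms $n^{b/2}\mathcal E_n$ are not uniformly bounded on the unit ball of $\mathcal H^0_{\beta_u}$. By Banach–Steinhaus, they are unbounded at every point of a dense $G_\delta$ set. Intersecting over a sequence $b\downarrow2\eta u$ gives a function with $z=2\eta u$.

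The values obtained so far are dense in $[\zeta_-,\zeta_+]$ and include $\zeta_+$.

*Step 3: every value is attained.* Any other $\zeta_0\in[\zeta_-,\zeta_+]$ is the limit of a strictly decreasing sequence $z(h_i)$. All $h_i$ belong to the Banach space of $h\in\mathcal H_\beta^0$ for which the norm
$$\|h\|_\beta+\sup_nn^{\zeta_0/2}\mathcal E_n(h)$$
is finite. For each $b>\zeta_0$, the seminorms $n^{b/2}\mathcal E_n$ are continuous on this space and unbounded at some $h_i$. The same Banach–Steinhaus argument gives $h_*$ in this space with $z(h_*)=\zeta_0$.

*Step 4: small perturbations suffice.* We have $z(g+h)\ge\min\{z(g),z(h)\}$, with equality when $z(g)\ne z(h)$. So $\mathcal V=\{g\in\mathcal H^0_\beta:z(g)\ge\zeta_+\}$ is a linear subspace.

If $\zeta_+=\eta$, then $\mathcal V$ contains every $\psi_v$ by Step 1 with $u=1/2$. Otherwise, its closure contains every $\psi_v$ by Lemma 4. In both cases Lemma 6 shows that $\mathcal V$ is dense in $\mathcal H_\beta^0$ in the supremum norm.

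For $g'\in\mathcal V$, either $z(g')=\zeta_0$, or $z(g'+\epsilon h_*)=\zeta_0$ for every $\epsilon\neq0$. Hence the functions with $z=\zeta_0$ are dense in the supremum norm. They are nondegenerate by Step 1, because $\zeta_0\le\zeta_+<2\eta$.

*Step 5: return to SA.* For a vector-valued function, $z$ is the minimum of its values on the coordinates. Under Assumption 2.4, Lemma 2 gives $\zeta=z(F(\theta_*,\cdot))$ whenever the latter is at most $2\eta$, and $\zeta\ge2\eta$ otherwise. Parts 1 and 2 now follow from Step 1 with $u=s$. Part 3 follows by applying Step 4 to each coordinate of $F(\theta_*,\cdot)$. The assertion for arbitrary harmonic gain follows from Lemma 2 and $z\ge2s$.

Finally, we remove stationarity. Changing the history before time zero changes $g(Y_t)$ by at most $\beta^t\|g\|_\beta$. This affects neither $z(g)$ nor the conclusion of Lemma 1, up to its constant. Also, each event $\{X_0=x\}$ has positive stationary probability. The theorem therefore holds almost surely from every $Y_0$. ∎

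### B.7 Proof of Corollary 1

Take $\eta=1$, so that $[\zeta_-,\zeta_+]=[2s,2-2s]$. For $b>0$, dyadic summation shows that $S_{[0,n)}g=O(n^b)$ if and only if $n\mathcal E_n(g)=O(n^b)$. The growth exponent of the sums is therefore $\max\{0,1-z(g)/2\}$. Steps 1–3 give the stated set of values.

An exponent below $s$ forces $g$ to be degenerate, and Lemma 7(3) then bounds its sums on every trajectory. The last claim is Lemma 4. Changing the history before time zero alters these sums by only $O(1)$. ∎

## Appendix C. Proofs of Theorems 2 and 3

We use the standard reduction of a stable linear mean field to a contraction. For $0<\lambda<\lambda_*$, the Lyapunov equation for $\bar A+\lambda\,\mathrm{Id}$ gives an inner product with $\langle x,\bar Ax\rangle\le-\lambda\|x\|^2$. Then
$$\|\mathrm{Id}+b\bar A\|\le1-b\lambda+O(b^2)\quad\text{as }b\downarrow0.$$
Multiply the increment by $b$ and divide the learning rate by $b$. The iterates are unchanged, and Assumption 2.2 holds for small $b$. The new gain is $\alpha/b$, and $(1-\kappa)\alpha/b$ can be made to exceed any number below $\alpha\lambda_*$.

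*Proof of Theorem 2.* Take $\beta=1/\Lambda(1/2)$, so that $s=1/2$. The increment in (3) is affine in $\theta$ and depends on the $N+1$ most recent symbols of $Y_{n+N}$. It therefore satisfies Assumption 2.3. Apply Theorem 1 to the shifted chain $(X_{n+N})_{n\ge0}$ and intersect the resulting events over $N$. The reduction above gives both claims. ∎

*Proof of Theorem 3.* We have $Z_n=\sum_{i\ge0}4^{-i}X_{n-i}$. If two histories first differ at lag $k$, the $\ell_\infty$ distance between the corresponding states lies between $\frac43\,4^{-k}$ and $\frac83\,4^{-k}$. A real Lipschitz function on a subset of $\mathbb R^D$ extends to all of $\mathbb R^D$. So $\mathcal H_{1/4}$ consists exactly of the Lipschitz functions of the state. Here $\Lambda(u)=2^{Du}$, and hence $s=\min\{1/2,2/D\}$.

The increment in (4) is a function of $Y_{n+1}$ satisfying Assumption 2.3. By stationarity and Cauchy–Schwarz, its mean matrix obeys
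$$x^\top\bar Ax\le-(1-\gamma)\,\mathbb E(\phi(Z_0)^\top x)^2,$$
so $\lambda_*>0$. Part 1 of Theorem 1, applied to the shifted chain, places every nondegenerate exponent in $[\zeta_-,\zeta_+]$.

For $\phi\equiv1$, the increment is $r(Z_n)-(1-\gamma)\theta$. Part 3, applied to the unshifted chain, realizes every point of the interval by a Lipschitz change of $r$. ∎
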